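# The Logarithmic Value of Nonlinear Safety Control in Linearized Mixed-Autonomy Traffic with Delays and Head-Vehicle Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear safety filters, combined with predictors and observers, have been proposed to let one connected and automated vehicle (CAV) protect $N$ human drivers behind it. We determine how much any causal design can gain over linear time-invariant control. The chain is linearized, starts at equilibrium, and is disturbed only by the head vehicle. The drivers are individually stable, come from a compact parameter set, and may have reaction delays. Headway, speed and input constraints are hard and hold strictly in steady motion. The cost of a controller is its *reserve*, the half-width of the band in which the CAV's headway margin must be allowed to move.

Suppose that some controller is safe with a reserve $E\ge0$ beyond the share due to the actuator delay. We prove that an explicit linear controller, which reads only the head vehicle's speed, needs at most $O((1+E)\log N)$ beyond that share, once the disturbance range is reduced by any fixed fraction. The logarithm is sharp, already for three fixed types of optimal-velocity drivers. We also compute the least reserve over all controllers, within $O(\sqrt N\log N)$, as an explicit Bode-type integral. A string-stable linear controller attains this value to the same accuracy.

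## I. Introduction

A CAV can smooth the motion of the human-driven vehicles (HVs) that follow it [2], but a smoothing controller need not prevent collisions. Control barrier functions have therefore been used to filter a nominal input, with one constraint for the CAV and one for each follower [3]. Zhao and Yu [1] extended this approach to actuator delay, sensor delay and an uncertain head vehicle. Their robust safety-critical traffic control (RSTC) combines a predictor, an observer and a quadratic program (QP). In simulations it tolerates a wider range of speed disturbances than the linear nominal controller.

Two questions remain. First, the follower constraints in the QP carry slack variables, so the design does not tell how much room the CAV needs to protect the whole chain. Second, the comparison is with one linear gain, so it does not tell whether the improvement requires nonlinearity or connectivity. Later work treats cooperating CAVs [4], response lag [5] and feasibility under input delay [6], each within a chosen controller architecture.

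The second question is an instance of a classical one about persistent bounded disturbances. Linear or affine controllers are optimal in special cases [7], including one-dimensional constrained systems [8]. In general, nonlinear controllers can be strictly better [9]. These results give no bound for a chain with $2N+2$ states and constraints on every vehicle.

The first question is related to string stability. Bode-type integrals limit linear platoon controllers [10], [11], and a CAV with a given linear controller structure can handle only a limited number of string-unstable followers [12], [13]. These frequency-domain results do not apply to nonlinear filters.

This paper answers both questions for the linear model of [1], started at equilibrium, under Assumptions 1 and 2 below. There are three contributions.

- **The least reserve.** The followers act as an additional actuator delay $\kappa$, given by an explicit integral. For speed disturbances of size $\rho$, the least reserve is $\rho(\tau_u+\kappa)+O(\sqrt N\log N)$, both for linear and for arbitrary controllers (Theorem 1).
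- **A logarithmic comparison.** This formula says little when the reserve is small. We show that, for every chain, linear control loses at most a factor $O(\varepsilon^{-1}\log N)$ when the disturbance range is reduced by a fraction $\varepsilon$ (Theorem 2).
- **Sharpness.** For suitable orderings of three fixed driver types, a nonlinear controller needs a reserve independent of $N$. Every linear time-invariant controller needs order $\log N$ (Theorem 3).

The tools are classical: outer functions [14], multiplier estimates from the theory of difference schemes [15], and interpolation on thin frequency sets [16]. The use of frequencies with small power sums to obstruct linear interpolation is adapted from work on norms of inverse matrices [17].

Section II states the model, and Section III collects preliminaries. Section IV gives the controller and the theorems. Section V evaluates $\kappa$ for the drivers of [1]. The appendices contain the proofs.

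## II. Mixed-autonomy traffic with delays and hard constraints

The head vehicle has index $-1$, the CAV has index $0$, and the HVs have indices $1,\dots,N$, with $N\ge2$. Tildes denote deviations from an equilibrium with speed $v^*$ and gaps $s_i^*$. With $r=\tilde v_{-1}$, the model is

$$\dot{\tilde s}_0=r-\tilde v_0,\qquad \dot{\tilde v}_0(t)=u(t-\tau_u),\tag{1}$$

$$\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad \dot{\tilde v}_i(t)=(a_{i1}\tilde s_i-a_{i2}\tilde v_i+a_{i3}\tilde v_{i-1})(t-\tau_i).\tag{2}$$

All deviations and $u$ vanish for $t<0$. When the reaction delays $\tau_i\ge0$ are zero, this is the model of [1].

The time-headway safety functions are $h_i=s_i-\psi_iv_i$, with equilibrium values $h_i^*$. In the Laplace variable $z$, we have $\tilde v_i=G_i\tilde v_{i-1}$ and $\tilde h_i=J_i\tilde v_{i-1}$, where

$$D_i=z^2+(a_{i2}z+a_{i1})e^{-z\tau_i},\qquad G_i=\frac{(a_{i3}z+a_{i1})e^{-z\tau_i}}{D_i},\qquad J_i=\frac{1-G_i}{z}-\psi_iG_i.\tag{3}$$

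**Disturbances.** Fix $\underline a<0<\bar a$. A disturbance of level $\rho$ is a Lipschitz function $r$ on $\mathbb R$, zero for $t\le0$, with

$$|r|\le\rho,\qquad \underline a\le\dot r\le\bar a.\tag{4}$$

**Controllers and sensor delay.** A *controller* is any nonanticipative map from $r$ to a locally integrable input $u$. The state is determined by the past of $r$ and $u$. Hence every well-posed deterministic feedback law defines such a map, whatever its sensors and sensor delays. This includes RSTC. A controller is *linear* if $u$ is the convolution of $r$ with a locally finite measure on $[0,\infty)$. This includes every well-posed linear time-invariant feedback.

We also allow the CAV to know only that its followers belong to a family $\mathcal F$ of chains of length $N$. One map $r\mapsto u$ must then serve all of them. This describes sensors that cannot tell the members of $\mathcal F$ apart. In [1], $\mathcal F$ has one element.

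**Definition 1 (Safety with reserve $\Delta$).** Let $h_0^*=\Delta\ge0$. A controller is *safe at level $\rho$ with reserve $\Delta$* if, for every disturbance (4), every chain in $\mathcal F$ and all times,

$$0\le h_0\le2\Delta,\qquad h_i\ge0,\qquad 0\le v_i\le v_{\max},\qquad u_{\min}\le u\le u_{\max}\qquad(0\le i\le N).\tag{5}$$

We write $\Delta^*(\rho)$ for the infimum of such $\Delta$ over all controllers, and $\Delta_{\rm lin}(\rho)$ for the infimum over linear controllers.

The upper bound on $h_0$ prevents the CAV from dropping back forever.

**Assumption 1.** The parameters $(a_{i1},a_{i2},a_{i3},\tau_i,\psi_i,s_i^*)$ lie in a compact set $\mathcal A$, on which $D_i$ has no zero with $\operatorname{Re}z\ge0$.

**Assumption 2.** Steady motion at every speed in $[v^*-\rho,v^*+\rho]$ is strictly safe. That is, $0<\rho<\min\{v^*,v_{\max}-v^*\}$, $u_{\min}<0<u_{\max}$, and $h_i^*>\rho|J_i(0)|$ on $\mathcal A$.

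String stability is not assumed. Positive constants $c,C$ may depend on $\mathcal A$, $\rho$, $v^*$, $\psi_0$ and the fixed speed and acceleration limits. They never depend on $N$, $\mathcal F$, $\Delta$, $\tau_u$, the sensors, or the parameters $\varepsilon,\theta,M$ introduced below.

## III. Preliminaries on peak gain and chain amplification

### A. Peak gain

For a frequency response $F(\mathrm j\omega)$, let $\|F\|_1$ be the $L^1$ norm of its impulse response, counting impulses. This is the peak-to-peak gain. It is submultiplicative and is unchanged by delays and by rescaling time. If $F$ is the transform of a probability measure on $[0,\infty)$, then $\|(1-F)/z\|_1$ is the mean of that measure.

We use the Carlson–Beurling inequality [15]

$$\|F\|_1\le\big(\|F\|_2\,\|\partial_\omega F\|_2\big)^{1/2},\tag{6}$$

where the $L^2$ norms are taken over $\omega\in\mathbb R$.

A function $f$ that is bounded and analytic on $\operatorname{Re}z>0$, and continuous up to the imaginary axis, is the Poisson integral of its boundary values. It also satisfies [14]

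$$\log|f(\sigma+\mathrm j\omega)|\le\frac1\pi\int_{\mathbb R}\frac{\sigma\log|f(\mathrm j\nu)|}{\sigma^2+(\omega-\nu)^2}\,d\nu.\tag{7}$$

### B. Amplification along the chain

Let $\mathcal H$ be the set of products $G_1\cdots G_i$, $0\le i\le N$, over all chains in $\mathcal F$. It contains the empty product $1$. Define

$$\phi(\omega)=\sup_{H\in\mathcal H}\log|H(\mathrm j\omega)|,\qquad \kappa=\frac1\pi\int_{\mathbb R}\frac{\phi(\omega)}{\omega^2}\,d\omega.\tag{8}$$

**Lemma 1.** Under Assumption 1, there is a constant $\delta_0\in(0,1]$ such that the following hold.

(a) For $H\in\mathcal H$, we have $|H'/H|\le CN$ on $|\operatorname{Re}z|\le\delta_0$. With the real number $T_H=-H'(0)$, we also have $|(H'/H)(\mathrm j\omega)+T_H|\le CN|\omega|$.

(b) The function $\phi$ is even and $CN$-Lipschitz, vanishes outside a fixed interval, and satisfies $0\le\phi\le C_0N\omega^2$ for a constant $C_0$. In particular $\kappa\le CN$.

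(c) $\|J_i\|_1+\|(J_i-J_i(0))/z\|_1\le C$.

*Proof.* Note that $a_{i1}=D_i(0)\ne0$. By compactness, $|D_i|\ge c(1+|z|)^2$ and $|a_{i3}z+a_{i1}|\ge c$ on a strip $|\operatorname{Re}z|\le2\delta_0$. So $G_i'/G_i$ is bounded there. By Cauchy's estimate, its derivative is bounded on the smaller strip. Summing over the factors gives (a).

It follows that $|\partial_\omega\log|H(\mathrm j\omega)||\le CN\min\{1,|\omega|\}$. Together with $H(0)=1$ and $|G_i(\mathrm j\omega)|\le C/(1+|\omega|)$, this gives (b). The functions in (c) and their derivatives are $O(1/(1+|\omega|))$ on the axis, so (6) applies. ∎

**Lemma 2.** Let $v$ vanish for $t<0$ and satisfy $|Hv|\le v_{\max}$ for all $H\in\mathcal H$. Put $\delta=\delta_0/N$. For $z=\sigma+\mathrm j\omega$ with $\sigma>0$, the Laplace transform of $v$ satisfies

$$|\hat v(z+\delta)|\le CN\exp\Big(-\frac\sigma\pi\int_{\mathbb R}\frac{\phi(\nu)}{\nu^2+|z|^2}\,d\nu\Big).\tag{9}$$

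*Proof.* We have $|H\hat v|\le v_{\max}/\delta$ on $\operatorname{Re}z\ge\delta$. Lemma 1(a) gives $|H(\mathrm j\nu)|\le C|H(\delta+\mathrm j\nu)|$. Hence $\log|\hat v(\delta+\mathrm j\nu)|\le\log(CN)-\phi(\nu)$.

Apply (7) to $\hat v(\cdot+\delta)$. Since $\phi$ is even, the kernel may be averaged over $\pm\nu$. By convexity of $1/x$, that average is at least $\sigma/(\nu^2+|z|^2)$. ∎

## IV. Safety under linear and nonlinear control

### A. A linear controller that reads only the head vehicle's speed

Fix a time scale $1\le\theta\le\sqrt N$. Mollify $(\phi-1)^+$ with an even kernel of width $c/N$, and multiply by a smooth even cutoff in $\theta\omega$. By Lemma 1(b), this gives an even function $\phi_\theta$ with $0\le\phi_\theta\le\phi$, $\|\phi_\theta\|_{C^2}\le CN^2$, and

$$\phi_\theta=0\ \text{ for }|\omega|\le2/\theta,\qquad \phi_\theta\ge\phi-2\ \text{ for }|\omega|\ge4/\theta.\tag{10}$$

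Let $M\ge8$ and $K=\lceil C_1\log N\rceil$, where $C_1$ is a sufficiently large constant. The controller is

$$u=zQ(z)\,r,\qquad Q=P^{2K}e^{-\Phi},\qquad P=\frac1{1+M\theta z},\qquad \Phi(z)=\frac1\pi\int_{\mathbb R}\frac{\phi_\theta(\nu)}{z-\mathrm j\nu}\,d\nu.\tag{11}$$

The real part of $\Phi$ is the Poisson integral of $\phi_\theta$. Thus $e^{-\Phi}$ is bounded and analytic on $\operatorname{Re}z>0$, with boundary modulus $e^{-\phi_\theta}$, and $Q$ is real and causal. The factor $e^{-\Phi}$ removes the frequencies that the followers amplify, and $P^{2K}$ is a low-pass filter. The resulting CAV speed is $\tilde v_0=e^{-z\tau_u}Qr$.

### B. The least reserve

**Theorem 1 (Least reserve over all controllers).** Under Assumptions 1 and 2,

$$\rho(\tau_u+\kappa)-C\sqrt N\log N\le\Delta^*(\rho)\le\Delta_{\rm lin}(\rho)\le\rho(\tau_u+\kappa)+C\sqrt N\log N.\tag{12}$$

The upper bound is achieved by (11) with $\theta=\sqrt N$ and a constant $M$. This controller is string stable from the head vehicle to every vehicle: $|HQ(\mathrm j\omega)|<1$ for all $H\in\mathcal H$ and $\omega\ne0$.

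*Proof.* Lemma 2 shows that the CAV cannot make a sustained speed change much before time $\tau_u+\kappa$. Conversely, under (11) each speed is nearly an average of past head speeds. See Appendix A. ∎

For identical string-unstable drivers, $\kappa$ is proportional to $N$, so $\Delta_{\rm lin}/\Delta^*\to1$. To leading order, adding string stability to safety then costs nothing.

**Remark 1 (One braking test suffices).** The lower bound uses a single maneuver, in which the head vehicle brakes to $v^*-\rho$ and stays there. It uses only $h_0\ge0$ and the speed limits. So if any input survives this maneuver with $h_0^*=\Delta$, then (11) is safe against all disturbances (4) with reserve $\Delta+C\sqrt N\log N$.

If $\tau_i=0$ and $a_{i2}>a_{i3}$ on $\mathcal A$, the followers' speed limits can be replaced in this test by $s_i\ge0$. To see this, put $S_i=(1-G_i)/z$. On a vertical line, the transform of a nonnegative function is largest on the real axis. Hence $|S_iG_1\cdots G_{i-1}\hat v|\le CN$ on $\operatorname{Re}z=\delta$. The ratio $G_i/S_i=(a_{i3}z+a_{i1})/(z+a_{i2}-a_{i3})$ is bounded there, so the proof of Lemma 2 goes through.

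**Remark 2 (Unknown order of the drivers).** The minimal measurement in [1] consists of $s_0$, $v_0$ and the delayed speed $v_N$. Since the $G_i$ commute, it cannot distinguish two orderings of the same drivers. If $\mathcal F$ consists of all orderings, then $\phi=\sum_i\log^+|G_i|$, and $\kappa$ is the sum of the drivers' individual integrals. String-stable drivers therefore offset unstable ones in $\kappa$ only if the CAV has some knowledge of their positions.

**Example 1 (A filter without slack variables).** The estimates for the controller of Theorem 1 hold for every measurable input bounded by $\rho$. Let $w_0$ be a nominal command for the speed deviation, let $\alpha,d>0$, and let $\dot e=r-w$ with $e(0)=0$. Choose $w$ to minimize $|w-w_0|^2$ subject to

$$|w|\le\rho,\qquad-\alpha(d+e)\le r-w\le\alpha(d-e).$$

These constraints keep $|e|\le d$, and $w=r$ is always feasible. The input $u=zQw$ is then safe, with the reserve increased by $d$.

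### C. The value of nonlinear control

The error in (12) can be much larger than the least reserve. The next theorem compares the two classes of controllers at every scale.

**Theorem 2 (Linear control loses at most a logarithm).** Under Assumptions 1 and 2, suppose that some controller is safe at level $\rho$ with reserve $\Delta$. For every $\varepsilon\in(0,1/2]$, a controller of the form (11) is safe at level $(1-\varepsilon)\rho$ with reserve

$$\rho\tau_u+\frac C\varepsilon\,\big(1+(\Delta-\rho\tau_u)^+\big)\log N.\tag{13}$$

*Proof.* A safe controller splits every head speed into a part that the followers tolerate and the derivative of a bounded gap. Each low-pass factor $P$ shrinks the second part by a fixed ratio. The factor $e^{-\Phi}$ lowers the starting peak gain from exponential to polynomial in $N$, so $O(\log N)$ factors suffice. See Appendix B. ∎

To show that the logarithm is needed, take three driver types without reaction delay:

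$$G_A=\frac1{z^2+z/2+1},\qquad G_B=\frac1{z^2+z+1},\qquad G_S=\frac1{1+2z}.$$

They linearize the optimal velocity model $\dot v=\alpha(V(s)-v)+\beta\dot s$ with $(\alpha,\beta,V')$ equal to $(\frac12,0,2)$, $(1,0,1)$ and $(1,\frac12,\frac12)$.

**Theorem 3 (The logarithm is sharp).** Let $\mathcal A$ consist of these three types, with any headways and limits for which the equilibrium is strictly safe. Fix a sufficiently small $\rho>0$. For every sufficiently large $N$ there is a single known chain such that, for all $\tau_u\ge0$ and $\rho'\in[\rho/2,\rho]$,

$$\Delta^*(\rho)\le\rho\tau_u+C,\qquad \Delta_{\rm lin}(\rho')\ge\rho'\tau_u+c\log N.\tag{14}$$

*Proof.* The drivers are ordered so that different followers resonate at many narrow, irregularly spaced frequencies. A bounded nonlinear correction cancels all of these resonances together. A linear controller with bounded peak gain can do so only by suppressing, on average, the whole band that contains them. See Appendix C. ∎

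Theorem 3 constructs its own nonlinear controller. It does not assert that the QP of [1] attains the first bound in (14).

## V. Numerical Example

The simulations in [1] use identical drivers with $\alpha=0.6$, $\beta=0.9$ and $V'(s^*)\approx1.555$. Thus $(a_1,a_2,a_3)\approx(0.933,1.5,0.9)$. These drivers amplify the frequencies below $\omega_c=(2a_1+a_3^2-a_2^2)^{1/2}\approx0.652$ rad/s. Quadrature gives

$$\frac\kappa N=\frac2\pi\int_0^{\omega_c}\frac{\log|G(\mathrm j\omega)|}{\omega^2}\,d\omega\approx0.064\ \text{s}.$$

With $v^*=20$ m/s, $s^*\approx24$ m, $\psi_i=1$ s and $v_{\max}=35$ m/s, Assumption 2 holds for $\rho=10$ m/s. Asymptotically, each follower then costs about $0.64$ m of reserve under the best controller, linear or not. The actuator delay of $0.4$ s contributes $4$ m to the leading term. The error term in (12) dominates for short chains, so these figures are not a prediction for the four followers simulated in [1].

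## VI. Conclusion

For a linearized chain that starts at equilibrium and is disturbed only by the head vehicle, the followers act as an additional actuator delay $\kappa$. Under Assumptions 1 and 2, nonlinear control and communication improve on an explicit linear controller by at most a logarithmic factor, in the sense of Theorem 2. This order is attained.

The constants have not been optimized. The results do not cover disturbances created by the followers, such as the second scenario of [1]. They also do not cover unknown initial states or nonlinear driver dynamics. Feedback from the followers may be worth much more in those settings.

## Appendix A. Proof of Theorem 1

**Step I: Prove the lower bound.**

Let $r(t)=\max\{\underline at,-\rho\}$ for $t\ge0$. Put $v(t)=\tilde v_0(t+\tau_u)$ and $x(t)=\int_0^tv$. The constraint $h_0(t+\tau_u)\ge0$ gives

$$x(t)\le\Delta-\rho(t+\tau_u)+C\qquad\text{for all }t\in\mathbb R.\tag{15}$$

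Since $\phi(\nu)\le C_0N\nu^2$,

$$\kappa-\frac1\pi\int\frac{\phi(\nu)\,d\nu}{\nu^2+|z|^2}=\frac1\pi\int\frac{\phi(\nu)}{\nu^2}\frac{|z|^2\,d\nu}{\nu^2+|z|^2}\le C_0N|z|.$$

Lemma 2 therefore gives $|\hat v(z+\delta)|\le CNe^{-\sigma\kappa+C_0N|z|^2}$.

Let $g$ be the centered Gaussian density with variance $4C_0N$. Take $z=\sigma+\mathrm j\omega$ with $\sigma=N^{-1/2}$. By Laplace inversion,

$$(g*x)(t)=\frac1{2\pi}\int e^{(z+\delta)t+2C_0N(z+\delta)^2}\,\frac{\hat v(z+\delta)}{z+\delta}\,d\omega.$$

For $t\le\kappa$ we have $\delta t\le C$. Also $N(\sigma+\delta)^2\le4$. Hence

$$|(g*x)(t)|\le CN\sigma^{-1}e^{\sigma(t-\kappa)}\int e^{-C_0N\omega^2}d\omega\le CNe^{\sigma(t-\kappa)}.$$

At $t=\kappa-\sqrt N\log N$ this is at most $C$. Convolving (15) with $g$ gives $\Delta\ge\rho(t+\tau_u)-C$, which is the lower bound.

**Step II: Estimate a smoothed multiplier.**

**Lemma 3.** Let $K\ge8$ be an integer, $M\ge8$, and $p(\omega)=1/(1+\mathrm jM\omega)$. Let $F\in C^1(\mathbb R)$ satisfy $F(0)=1$, $|F|+|F'|\le e^K$ on $\mathbb R$, and $|F'|\le K|\omega||F|$ on $[-1,1]$. Then, with absolute constants,

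$$\|p^K(F-1)\|_1\le CM^{-2},\qquad\|p^K(F-1)/\omega\|_1\le C\sqrt K.$$

*Proof.* Put $W=(F-1)/\omega$. On $[-1,1]$, Grönwall's inequality gives $|F|\le e^{K\omega^2/2}$. Hence $|W|\le K|\omega|e^{K\omega^2/2}$ and $|W'|\le2Ke^{K\omega^2/2}$ there. Elsewhere $|W|,|W'|\le2e^K$. Since $M\ge8$, we have $|p|^{1/2}\le e^{-\min\{\omega^2,1\}}$.

Let $U=e^{\mathrm jKM\omega}p^KW$, $B=M\sqrt K$ and $y=B\omega$. The derivative of $e^{\mathrm jKM\omega}p^K$ has modulus at most $KM^2|\omega||p|^K$. Therefore

$$|U|\le K|\omega||p|^{K/2},\qquad|U'|\le K(2+y^2)|p|^{K/2},\qquad|p|^K\le(1+y^2/8)^{-4}.$$

Integration gives $\|U\|_2\|U'\|_2\le CK^2B^{-2}$ and $\|\omega U\|_2\|(\omega U)'\|_2\le CK^2B^{-4}$. Now apply (6). ∎

**Step III: Bound the CAV's input and gap.**

Suppose that $\theta\in[1,\sqrt N]$ satisfies

$$\phi\le C\ \text{ on }|\omega|\le4/\theta,\qquad\int_{|\nu|\ge2/\theta}\frac{\phi(\nu)}{\nu^4}\,d\nu\le C\theta^3\log N.\tag{16}$$

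The constant $C_1$ in the definition of $K$ is chosen after the constants in (16).

Up to a constant factor, $\Phi'$ is the Cauchy integral of the Lipschitz function $\phi_\theta'$, which is supported in a fixed interval. So $|\Phi'|\le CN^2$ on the axis. By (10), (16) and Lemma 1(a), on the axis,

$$|He^{-\Phi}|\le C,\qquad|(He^{-\Phi})'|\le CN^2\qquad(H\in\mathcal H).\tag{17}$$

Let $b=\frac1\pi\int\phi_\theta(\nu)\nu^{-2}d\nu$, so that $0\le b\le\kappa$. For $|\omega|\le1/\theta$, evenness gives

$$\Phi(\mathrm j\omega)-\mathrm jb\omega=\frac{\mathrm j}\pi\int\frac{\omega^3\phi_\theta(\nu)}{\nu^2(\nu^2-\omega^2)}\,d\nu.$$

By (16), the derivative of this expression has modulus at most $C\omega^2\theta^3\log N$. So Lemma 3 applies to $F(\omega)=\exp(-\Phi(\mathrm j\omega/\theta)+\mathrm jb\omega/\theta)$. Undoing the scaling, we obtain

$$X_0:=P^Ke^{-\Phi}=e^{-bz}P^K+R,\qquad\|R\|_1\le CM^{-2},\qquad\|R/z\|_1\le C\theta\sqrt K.\tag{18}$$

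We have $Q=P^KX_0$, $\|P\|_1=1$ and $\|zP\|_1=2/(M\theta)$. Moreover, $e^{-(\tau_u+b)z}P^{2K}$ is the transform of a probability measure with mean $\tau_u+b+2KM\theta$. Since $\tilde s_0=z^{-1}(1-e^{-z\tau_u}Q)r$, every input with $|r|\le\rho$ gives

$$|u|\le C/M,\qquad|\tilde h_0|\le\rho(\tau_u+b)+CM\theta\log N.\tag{19}$$

**Step IV: Bound the followers.**

Take $\theta=\sqrt N$. Then (16) follows from $\phi\le C_0N\omega^2$. For $H\in\mathcal H$, put

$$F(\omega)=(He^{-\Phi})(\mathrm j\omega/\theta)\,e^{\mathrm j(b+T_H)\omega/\theta}.$$

Lemma 1(a) and Step III give $|F'/F|\le C|\omega|\log N$ on $[-1,1]$. By (17), $|F|+|F'|\le CN^2$ everywhere. Lemma 3 yields $\|HX_0\|_1\le1+CM^{-2}$. Consequently

$$\|HQ\|_1\le1+C/M,\qquad\|zHQ\|_1\le C/M.$$

Writing $J_i=J_i(0)+z\cdot(J_i-J_i(0))/z$ and using Lemma 1(c), we get $\|J_iHQ\|_1\le|J_i(0)|+C/M$. By Assumption 2 and compactness, a sufficiently large constant $M$ enforces all follower, speed and input constraints. The reserve follows from (19).

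Finally, for $0<\theta|\omega|\le4$,

$$\log|HQ(\mathrm j\omega)|\le C_0\theta^2\omega^2-K\log(1+M^2\theta^2\omega^2).$$

For $\theta|\omega|\ge4$, the left side is at most $2-K\log(1+16M^2)$. Both bounds are negative when $M$ is large. ∎

## Appendix B. Proof of Theorem 2

**Step I: Remove the delay and the acceleration bound.**

Let $w$ be any measurable function with $|w|\le\rho$ that vanishes for $t<0$. Put $T_0=2\rho/\min\{\bar a,-\underline a\}$. Then $r=w/(1+T_0z)$ satisfies (4).

Apply the given controller to $r$, and put $v(t)=\tilde v_0(t+\tau_u)$ and $e(t)=\int_0^t(w-v)$. Then

$$\tilde s_0(t+\tau_u)=e(t)+\int_t^{t+\tau_u}w-T_0\,r(t+\tau_u).$$

The left side has modulus at most $\Delta+C$. Replacing $w$ by $\pm\rho$ after time $t$ does not change $e(t)$. Hence every such $w$ has a decomposition

$$w=v+\dot e,\qquad|e|\le\Delta-\rho\tau_u+C.\tag{20}$$

Each speed constraint and each follower constraint has the form $Zv\ge-m$. Here $Z$ is $\pm G_1\cdots G_i$ or $J_iG_1\cdots G_{i-1}$, and $c\le m\le C$. The speed limits and Lemma 1(c) also bound $Zv$ from above. Thus

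$$-m\le Zv\le C.\tag{21}$$

Let $\theta=\max\{1,16(\Delta-\rho\tau_u+C)/\rho\}$, with $C$ from (20), so that $|e|\le\rho\theta/16$. If $\theta>\sqrt N$, Theorem 1 provides a linear controller with reserve $\Delta+C\theta\log N$, and (13) follows. From now on assume $\theta\le\sqrt N$.

**Step II: Verify (16).**

Take $w=\rho\cos\omega t$ with $0<|\omega|\le4/\theta$, and let $z=\sigma+\mathrm j\omega$. As $\sigma\downarrow0$, we have $\sigma\hat w(z)\to\rho/2$, while $|\sigma z\hat e(z)|\le|z|\rho\theta/16$. So $\liminf|\sigma\hat v(z)|\ge\rho/4$. Since $|\sigma H(z)\hat v(z)|\le v_{\max}$, we get $|H(\mathrm j\omega)|\le4v_{\max}/\rho$. This is the first part of (16).

Next take $w=\rho$ and $\sigma=1/\theta$. Since $\sigma+\delta\le2/\theta$,

$$\hat v(\sigma+\delta)\ge\rho\theta/2-\rho\theta/16\ge\rho/4.$$

Lemma 2 then gives $\int\phi(\nu)(\nu^2+\theta^{-2})^{-1}d\nu\le C\theta\log N$. This implies the second part of (16), and also $b\le C\theta\log N$.

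Thus (17)–(19) hold, and the controller (11) gives

$$|u|\le C/M,\qquad|\tilde h_0|\le\rho\tau_u+CM\theta\log N.\tag{22}$$

**Step III: Transfer the constraints to the linear controller.**

Fix a constraint $(Z,m)$. Put $X_k=P^kX_0$ and $y_k=\|ZX_k\|_1$, so that $X_K=Q$ and $y_k\le y_{k-1}$. Applying (6) and (17) to $He^{-\Phi}P$, and then Lemma 1(c), gives $y_0\le CN$.

By (18), $X_k$ is the transform of a probability measure plus a term of norm at most $CM^{-2}$. For $k\ge1$, (20) and (21) therefore give

$$ZX_kw=X_k(Zv)+(zZX_k)e\ \ge\ -m-CM^{-2}-\rho\theta\,\|zZX_k\|_1.$$

The infimum of the left side, over all $w$ and all times, is $-\rho y_k$. Also $zX_k=(X_{k-1}-X_k)/(M\theta)$. Hence

$$y_k\le\frac{m+CM^{-2}}\rho+\frac2M\,y_{k-1}.$$

Iterating $K$ times gives

$$\rho y_K\le\frac{m+CM^{-2}}{1-2/M}+CN\Big(\frac2M\Big)^K\le m\Big(1+\frac CM\Big).$$

Choose $M=C/\varepsilon$ with $C$ large. Then $(1-\varepsilon)\rho\|ZQ\|_1\le m$ for every constraint. The input limits and the reserve (13) follow from (22). ∎

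## Appendix C. Proof of Theorem 3

**Step I: Build mixtures with an adjustable resonance.**

With $x=\omega^2$, the functions $-2\log|G(\mathrm j\omega)|$ of the three types are

$$l_A=\log(1-\tfrac74x+x^2),\qquad l_B=\log(1-x+x^2),\qquad l_S=\log(1+4x).$$

They satisfy $l_A+l_S=\log\big(1+4x(x-\tfrac34)^2\big)$.

For $\nu$ near $\nu_0=\sqrt3/2$, choose $\lambda(\nu)$ and $\mu(\nu)$ so that $F_\nu=l_A+\lambda l_B+\mu l_S$ has a double zero at $x=\nu^2$. This linear system has determinant $l_Bl_S'-l_Sl_B'$, which is negative at $x=3/4$. So $\lambda$ and $\mu$ are smooth, with $(\lambda,\mu)(\nu_0)=(0,1)$.

Differentiating the two equations at $\nu_0$ gives

$$\lambda'l_B+\mu'l_S=0,\qquad\lambda'l_B'+\mu'l_S'=-2\nu_0F_{\nu_0}''(3/4)\ne0.$$

Hence $\lambda'(\nu_0)\ne0$. The quotient $F_\nu(x)/(x(x-\nu^2)^2)$ is continuous in $(x,\nu)$, and it is positive on $[0,1]$ at $\nu=\nu_0$. So there is a compact interval $I\subset[0.8,0.9]$ of positive length, on one side of $\nu_0$, such that for $\nu\in I$,

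$$\lambda>0,\qquad\mu\ge0.96,\qquad F_\nu(x)\ge c\,x(x-\nu^2)^2\quad(0\le x\le1).\tag{23}$$

Fix $\Lambda>0$ so that all components of $e^{\Lambda\nu}(1,\lambda(\nu),\mu(\nu))$ increase on $I$.

**Step II: Choose the frequencies and the chain.**

For every large integer $L$, there are $\nu_1<\dots<\nu_L$ in $I$ with

$$|\nu_a+\nu_b-\nu_c-\nu_d|\ge L^{-5}\quad\text{unless }\{a,b\}=\{c,d\},\tag{24}$$

$$\Big|\frac1L\sum_ke^{-\mathrm j\nu_kt}-\frac1{|I|}\int_Ie^{-\mathrm j\nu t}d\nu\Big|\le L^{-1/3}\quad\text{for }|t|\le L^{43}.\tag{25}$$

Indeed, independent uniform samples violate (24) with probability $O(1/L)$. They satisfy (25) with probability tending to one, by Hoeffding's inequality on a grid of spacing $1/L$, since the expression is $2$-Lipschitz in $t$.

Put $n=L^{40}$, $n_k=ne^{\Lambda\nu_k}$ and $\ell=\lceil2\log L\rceil$. Build the chain in $L$ stages. After stage $k$, the total numbers of drivers of types $A$, $B$ and $S$ are

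$$\lfloor n_k\rfloor,\qquad\lfloor n_k\lambda(\nu_k)\rfloor,\qquad\lfloor n_k\mu(\nu_k)\rfloor-\ell.$$

These numbers are nondecreasing in $k$. Within each stage, append the drivers of type $S$ first.

The chain has at most $C_2L^{40}$ drivers, for a constant $C_2$. Given $N$, take the largest $L$ with $C_2L^{40}\le N$, and fill the remaining places with type $S$. Then $N\le Cn$.

Let $H^{(k)}$ be the product of all transfer functions up to the end of stage $k$. Since $F_{\nu_k}(\nu_k^2)=0$ and $l_S(\nu_k^2)\ge1$, we have $|H^{(k)}(\mathrm j\nu_k)|\ge ce^{\ell/2}\ge cL$. By Lemma 1(a),

$$|H^{(k)}(\mathrm j\omega)|\ge cL\qquad\text{for }|\omega-\nu_k|\le1/n.\tag{26}$$

**Step III: Construct the nonlinear controller.**

In Steps III and IV we divide all signals by $\rho$, so that $|r|\le1$. The constants in these two steps do not depend on $\rho$.

Divide time into blocks $B_0,B_1,\dots$ of length $T=L^8$. For $\gamma\in\mathbb C^L$, put $f_\gamma(t)=\operatorname{Re}\sum_k\gamma_ke^{-\mathrm j\nu_kt}$. The mean of $e^{\mathrm j\nu t}$ over a block has modulus at most $2/(T|\nu|)$. Expanding the powers and using (24), the block means satisfy, for large $L$,

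$$\tfrac13|\gamma|^2\le\langle f_\gamma^2\rangle\le|\gamma|^2,\qquad\langle f_\gamma^4\rangle\le3|\gamma|^4.$$

Here $|\gamma|$ is the Euclidean norm. Hölder's inequality gives $|\gamma|/9\le\langle|f_\gamma|\rangle\le|\gamma|$.

Let $\gamma_k'=\gamma_k/(\mathrm j\nu_k)$. The real-linear functional $f_\gamma\mapsto\int_{B_m}rf_{\gamma'}$ has modulus at most $2T|\gamma|\le18\int_{B_{m+1}}|f_\gamma|$. By the Hahn–Banach theorem, there is a real function $q$ on $B_{m+1}$ with $|q|\le18$ and

$$\mathrm j\nu_k\int_{B_{m+1}}q\,e^{-\mathrm j\nu_kt}dt=\int_{B_m}r\,e^{-\mathrm j\nu_kt}dt\qquad(1\le k\le L).\tag{27}$$

Fix one such choice for each restriction of $r$ to $B_m$, and set $q=0$ on $B_0$. The controller is

$$\dot e=-e+r+q,\qquad e(0)=0,\qquad v=r-\dot e=e-q,\qquad u=\frac z{1+z}\,v.$$

It is nonanticipative, and $e$, $v$, $u$ and $\tilde v_0=e^{-z\tau_u}v/(1+z)$ are bounded by $C$. Moreover,

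$$\tilde s_0(t)=\int_{t-\tau_u}^tr+e(t-\tau_u)+\tilde v_0(t),$$

so $|\tilde h_0|\le\tau_u+C$.

Integration by parts gives

$$(1+\mathrm j\nu_k)\int_0^tv\,e^{-\mathrm j\nu_kt'}dt'=\int_0^t(r-\mathrm j\nu_kq)\,e^{-\mathrm j\nu_kt'}dt'+O(1).$$

By (27), the right side telescopes to $O(T)$. Hence the solution of $\ddot\xi_k+\nu_k^2\xi_k=\tilde v_0$ that starts at rest satisfies

$$|\xi_k|\le CL^8.\tag{28}$$

**Step IV: Bound every follower.**

Since $\|G_S\|_1=1$, a driver of type $S$ never exceeds the peak speed deviation of its predecessor. It is therefore enough to consider a driver of type $A$ or $B$, say in stage $k$. Its product $H$ contains all the $S$ factors of $H^{(k)}$ and some of the others.

For $x\le1$ we have $l_A,l_B\le0$, so $2\log|H|\le(\ell+1)l_S-n_kF_{\nu_k}$. For $x\ge1$ we have $l_B\ge0$. There we also have $l_A+0.9\,l_S\ge0$, because both terms increase and $5^{0.9}>4$. With (23), it follows for large $L$ that

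$$|H(\mathrm j\omega)|\le\begin{cases}e^{-cn\omega^2},&|\omega|\le\frac12,\\ CL^2e^{-cn(|\omega|-\nu_k)^2},&\frac14\le|\omega|\le1,\\(1+4\omega^2)^{-n/40},&|\omega|\ge1.\end{cases}$$

Let $\chi$ be a smooth even cutoff that equals $1$ on $|\omega|\le1/4$ and vanishes for $|\omega|\ge1/2$. Then

$$H\tilde v_0=(\chi H)\tilde v_0+W\xi_k,\qquad W=(1-\chi)(\nu_k^2-\omega^2)H.$$

For $U=e^{\mathrm jT_H\omega}\chi H$, Lemma 1(a) gives $\|U\|_2\le Cn^{-1/4}$ and $\|U'\|_2\le Cn^{1/4}$. So $\|\chi H\|_1\le C$ by (6).

Likewise $\|W\|_2\le CL^2n^{-3/4}$ and $\|W'\|_2\le CL^2n^{1/4}$. So $\|W\|_1\le CL^2n^{-1/4}=CL^{-8}$. By (28), $|H\tilde v_0|\le C$.

Restoring the factor $\rho$, the input and all speed and follower-headway deviations are at most $C\rho$. For small $\rho$, all constraints hold with reserve $\rho\tau_u+C$.

**Step V: Bound every linear controller from below.**

Let a linear controller be safe at level $\rho'$ with reserve $\Delta$. Apply Step I of Appendix B at this level. By linearity, $v=Yw$ for a causal convolution operator $Y$. The speed limits and (20) give

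$$\|Y\|_1\le C,\qquad\|H^{(k)}Y\|_1\le C,\qquad\rho'\|(1-Y)/z\|_1\le\Delta-\rho'\tau_u+C.\tag{29}$$

By (26), $|Y(\mathrm j\omega)|\le C/L$ for $|\omega-\nu_k|\le L^{-40}$. Put $\zeta=L^{-41}$. The Poisson formula then gives $|Y(\zeta+\mathrm j\nu_k)|\le C/L$.

Let $\eta=L^{-1/6}$, and let $I'$ be the middle half of $I$. For $\omega\in I'$, consider

$$\Psi(\nu)=\frac{\eta}{\pi(\eta^2+(\nu-\omega)^2)}\,Y(\zeta+\mathrm j\nu).$$

This is the Fourier transform of a kernel with $L^1$ norm at most $C/\eta$. The mass of that kernel outside $|t|\le L^{43}$ is at most $Ce^{-L}/\eta$. By (25), the averages of $\Psi$ over $\{\nu_k\}$ and over $I$ differ by at most $CL^{-1/3}/\eta=C\eta$.

The average over $\{\nu_k\}$ has modulus at most $C/(L\eta)\le C\eta$. The integral of $|\Psi|$ outside $I$ is also at most $C\eta$. Therefore

$$|Y(\zeta+\eta+\mathrm j\omega)|=\Big|\int_{\mathbb R}\Psi\Big|\le C\eta\qquad(\omega\in I').$$

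Now apply (7) on the half-plane $\operatorname{Re}z>\zeta+\eta$. Seen from a real point $\sigma\in[4\eta,1]$, the segment $\zeta+\eta+\mathrm jI'$ has Poisson weight at least $c\sigma$. So $|Y(\sigma)|\le CL^{-c\sigma}$.

Choose $\sigma=C_3/\log L$ with $C_3$ large, so that $|Y(\sigma)|\le1/2$. Then

$$\|(1-Y)/z\|_1\ge\frac{|1-Y(\sigma)|}{\sigma}\ge\frac{\log L}{2C_3}.$$

Since $\log L\ge c\log N$, (29) gives the second bound in (14) for large $N$. ∎
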